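\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\LLR}{\mathsf{LLR}}
\newcommand{\Pool}{\mathsf{LLR}^{\mathrm{pool}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Energy sharing among many battery-equipped renewable generators: a headroom formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Renewable generators that own batteries can cover one another's deficits without side payments. Deulkar and Nair proposed a mechanism for two such agents, in which each gives away its overflow and lends from its battery up to a rate cap. We analyse the $n$-agent version, with lossless batteries and unconstrained transmission. For independent finite-state Markov agents satisfying uniform bounds, and any caps up to the agents' peak surpluses, we show that the system loses load like a single battery of capacity $\sum_i h_i$. Here $h_i$ is the mean empty space in battery~$i$ when it is operated alone and drained at its cap. The equivalence holds up to an arbitrarily small relative change of capacity and an error exponentially small in~$n$. Near critical load, it yields asymptotic formulas for the total loss of load rate and for its division among the agents. When every agent has zero mean net generation, the Nash equilibrium in which nobody lends has a total loss of load rate that stays bounded as $n$ grows. If the net generation is also symmetric, the price of anarchy tends to two. Finally, under arbitrary bounded common weather and sign-symmetric local fluctuations, overflow sharing alone matches complete pooling of half the storage, up to an error of order $\sqrt n$. The fraction one half is sharp.
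\end{abstract}

\section{Introduction}

A wind or solar generator that has committed to a supply profile relies on its battery to ride out shortfalls. A battery common to many statistically diverse generators serves this purpose far better than separate ones \cite{DNK19}. However, batteries are often privately owned, and an owner who discharges for a neighbour puts its own commitment at risk. In this paper, we ask how much of the benefit of a common battery survives when each owner limits what it will lend.

Deulkar and Nair \cite{DN20} formulated this problem for two agents. In their mechanism, an agent passes on whatever its full battery cannot absorb, and also lends to cover the other's deficit at a rate of at most $c_i$. They found that Pareto-optimal configurations have at least one cap at its maximum, while the only Nash equilibrium has both caps equal to zero. Their arguments are qualitative, and they did not expect the loss of load rates to admit a closed form. They left open the extension to more agents, and the Pareto frontier of reliability vectors in that setting.

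We show that the model becomes solvable when the agents are many. Throughout, batteries are lossless and transmission is unconstrained. Suppose that the net generation processes are independent finite-state Markov processes satisfying uniform bounds, and that no cap exceeds its owner's peak surplus. Operate battery~$i$ alone, with an additional constant drain $c_i$. Let $h_i(c_i)$ be its mean \emph{headroom}, i.e., its mean empty space, and let $\lambda_i(c_i)$ be the rate at which its owner loses load. If each agent's mean demand equals its mean supply, then the loss of load rates under sharing satisfy
\begin{equation}\label{eq:intro}
\LLR_i(c_1,\dots,c_n)\ \sim\ \frac{\lambda_i(c_i)}{\sum_j\lambda_j(c_j)}\cdot\frac{\sigma^2}{2\sum_j h_j(c_j)}
\end{equation}
as $n\to\infty$, for all but $o(n)$ agents and also after summing over $i$. Here $\sigma^2$ is the asymptotic variance of the total net generation. Thus $n$ coupled fluid queues reduce to $n$ separate single-battery calculations. The formula does not depend on which lenders are called first, or on which batteries receive the overflow.

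Two consequences stand out. The first is that the empty part of each battery is pooled even if nobody lends. Standalone operation loses load at a total rate of order $n$. Using overflow only to cover simultaneous deficits reduces this to order $\sqrt n$, by the central limit theorem. Letting overflow also charge other batteries reduces it to order one. For symmetric net generation we have $h_i(0)=B_i/2$, where $B_i$ is the battery capacity, so all further cooperation is asymptotically worth a factor of two. The second consequence is that the Pareto frontier over all policies becomes flat. The minimum total loss can be divided, asymptotically, in any proportions of bounded ratio, without the use of money.

Since real generators see common weather, we also prove a version of the factor two that requires neither independence nor the Markov property. It allows an arbitrary bounded common component, and assumes only a sign symmetry of the bounded local fluctuations.

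Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} establishes the equivalence with a single battery and the formula~\eqref{eq:intro}. Equilibria, the Pareto frontier and common weather are treated in Section~\ref{sec:pareto}. Section~\ref{sec:case} works out an example, and Section~\ref{sec:conc} lists open questions.

\subsection*{Related literature}

The closest work is \cite{DN20}. Its analogue for two Erlang loss systems is \cite{Nandigam}, where a product form is available. A second strand studies one common battery: its size \cite{DNK19}, and fairness among its users \cite{Chadha}. Distributed batteries under a central controller are considered in \cite{Kanoria} and, with private reserve requirements, in \cite{AZ}. The price of anarchy of storage that trades at market prices is studied in \cite{Jiang}. To our knowledge, the loss of load under capped sharing among many agents has not been determined before.

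In queueing terms, headroom is backlog and overflow is idle service capacity. Overflow sharing therefore resembles generalized processor sharing \cite{PG} with private finite buffers. Our critical regime corresponds to the non-degenerate slowdown regime of Atar \cite{Atar}. Gupta and Walton \cite{GW} use that regime to compare load balancing rules with a central queue, and also find constant-factor gaps, including an informally derived factor of two for the idle-queue-first rule. Their answers depend on the dispatching rule, and rest on stochastic averaging. Ours come from a sample path comparison that covers all admissible rules at once.

Several ingredients are classical: the loss rate of a regulated Brownian motion \cite{Harrison}, the Poisson equation for Markov chains, and $\ell_1$ comparison of order-preserving dynamics \cite{CT}. Comparing a selfish system with an optimal one having half the resources follows Roughgarden and Tardos \cite{RT}.

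\section{Model and Preliminaries}\label{sec:model}

We write $[x]_+=\max(x,0)$ and $[x]_-=\max(-x,0)$. Statements about rates hold for almost every time.

\subsection{Standalone setting}

There are $n$ agents. Agent~$i$ has a battery of capacity $B_i$, whose level $b_i(t)$ starts at $B_i$. Let $B=\sum_iB_i$. The net generation (supply minus demand) of Agent~$i$ is
\[
r_i(t)=\rho_i(X_i(t))+g_i(t).
\]
Here $X_i$ is a Markov chain with generator $Q_i$, and $g_i$ is a disturbance, which is zero unless stated otherwise. In standalone operation, $\dot b_i=r_i$, except that the level is held in $[0,B_i]$. The following assumption is in force everywhere except in Section~\ref{sec:weather}.

\begin{assumption}\label{as}
There are constants $K\ge K_0\ge2$, not depending on $n$, such that:
\begin{itemize}
\item the $X_i$ are independent, stationary, irreducible chains indexed by $t\in\mathbb R$, each with at most $K_0$ states and with nonzero transition rates in $[1/K_0,K_0]$;
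\item the peak surplus $\bar\rho_i=\max\rho_i$ and the peak deficit $-\min\rho_i$ lie in $[1/K_0,K_0]$;
\item $B_i\in[1/K,K]$.
\end{itemize}
\end{assumption}

The agents may all be different. We write $M$ for a constant depending only on $K$, whose value may change between uses. Define
\[
\mu_i=\E\rho_i(X_i),\qquad
\sigma_i^2=\lim_{t\to\infty}\frac1t\operatorname{Var}\int_0^t\rho_i(X_i(s))\,ds,\qquad
\mu=\sum_i\mu_i,\qquad \sigma^2=\sum_i\sigma_i^2.
\]
Agent~$i$ is \emph{balanced} if $\mu_i=0$. Disturbances and controls are adapted to a filtration $(\mathcal F_t)$ with respect to which $(X_1,\dots,X_n)$ is Markov. The disturbances may be arbitrarily correlated across agents.

\subsection{Sharing mechanisms}

Under sharing, Agent~$i$ exports energy at net rate $e_i$, loses load at rate $\ell_i\ge0$, and spills energy at rate $o_i\ge0$. Thus
\[
\dot b_i=r_i-e_i+\ell_i-o_i,\qquad 0\le b_i\le B_i,\qquad \sum_ie_i=0 .
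\]
Let $R$, $L$ and $O$ be the sums of the $r_i$, $\ell_i$ and $o_i$. The total headroom $U=\sum_i(B_i-b_i)$ satisfies
\begin{equation}\label{eq:U}
\dot U=-R-L+O .
\end{equation}

A sharing configuration is a vector $c$ of caps $c_i\in[0,\bar\rho_i]$. The \emph{deficit} and the \emph{offer} of Agent~$i$ are
\[
d_i=\ind{b_i=0}[r_i]_-,\qquad
a_i=\begin{cases}\min(c_i,[r_i]_+)&\text{if }b_i=0,\\ c_i&\text{if }0<b_i<B_i,\\ \max(c_i,r_i)&\text{if }b_i=B_i.\end{cases}
\]
Let $D$ and $A$ be their sums. A mechanism is \emph{admissible} if it has the following properties.
\begin{enumerate}
\item[(M1)] Caps are respected: $e_i\le a_i$.
\item[(M2)] Load is lost only when offers fall short, and in proportion to deficits: $L=[D-A]_+$, and $\ell_i=Ld_i/D$ when $L>0$.
\item[(M3)] Energy is spilled only when all batteries are full.
\end{enumerate}
Note that $O>0$ implies $O=R$, by \eqref{eq:U}. It is convenient to write $a_i-d_i=y_i(b_i,r_i,c_i)$, where
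\[
y_i(b,r,c)=\begin{cases}\min(r,c)&\text{if }b=0,\\ c&\text{if }0<b<B_i,\\ \max(r,c)&\text{if }b=B_i.\end{cases}
\]
This function is nondecreasing in each argument, and $1$-Lipschitz in $(r,c)$ for the maximum norm.

We give two admissible rules for piecewise constant inputs. Neither uses any statistics. Set $u_i=r_i-\dot b_i$, so that $\sum_iu_i=O-L$.

\emph{The broadcast rule} takes $u_i=y_i(b_i,r_i,\min(c_i,s))$, with a common signal $s$ chosen so that $\sum_iu_i=0$. By monotonicity, all such $s$ give the same $u_i$. If the sum is negative for every $s$, then $s=\infty$ and load is lost as in (M2). If it is positive for every $s$, then all batteries are full, $s=-\infty$, and the surplus is spilled. For $n=2$, this is the mechanism of \cite{DN20} without a line limit.

\emph{The emptiest-first rule} is defined for $c=0$. Let $I$ be the set of agents with the lowest state of charge $b_i/B_i$. Full agents give up their overflow $[r_i]_+$, and each $i\in I$ is topped up at rate $[\nu B_i-r_i]_+$, with $\nu$ chosen so that these rates sum to $A$. If the batteries in $I$ are empty, $\nu$ is replaced by $\max(\nu,0)$ and the shortfall is lost as in (M2). If they are full, $\nu$ is replaced by $\min(\nu,0)$ and the excess is spilled.

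Under either rule, the rates prescribed in any state are bounded and remain valid for a positive time. Trajectories can therefore be continued for all time.

\subsection{$\LLR$ characterization}

Write $\av f=\lim_{t\to\infty}t^{-1}\int_0^t\E f(s)\,ds$. Should a limit fail to exist, our statements hold along every sequence of horizons on which the averages involved converge. The loss of load rates are $\LLR_i=\av{\ell_i}$ and $\LLR=\av L$. Let $\Pool(C)$ be the loss of load rate of a single battery of capacity $C$ driven by $R$. Complete pooling achieves $\Pool(B)$.

The \emph{drained battery} of Agent~$i$ with drain $c\in[0,\bar\rho_i+1]$ is a standalone battery driven by $\rho_i(X_i)-c$. Abbreviating $\rho_i(X_i)$ to $\rho_i$, its level obeys
\[
\dot\beta_i=\rho_i-y_i(\beta_i,\rho_i,c).
\]
A stay of length $K^2$ in the state of peak deficit empties this battery from any level. Hence it has a unique stationary version, which is a function of the past of $X_i$. For this version, $\E y_i(\beta_i,\rho_i,c)=\mu_i$, and we define
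\[
h_i(c)=\E[B_i-\beta_i],\qquad \lambda_i(c)=\E\big[\ind{\beta_i=0}[\rho_i]_-\big].
\]
Both can be computed by standard fluid queue methods \cite{Mitra}, and $\lambda_i(0)$ is the standalone loss of load rate. For a configuration $c$, let
\[
H=H(c)=\sum_ih_i(c_i),\qquad \Lambda=\Lambda(c)=\sum_i\lambda_i(c_i).
\]
With maximal caps the drained batteries are always empty, so $H=B$. The following facts are proved in the appendix.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] The quantities $h_i(c)$, $\lambda_i(c)$ and $\sigma_i^2$ lie in $[1/M,M]$.
\item[(ii)] If $c\le c'$, then $0\le h_i(c')-h_i(c)\le M(c'-c)$ and $0\le\lambda_i(c')-\lambda_i(c)\le c'-c$.
\item[(iii)] Let $b(t)\in[0,B_i]$ satisfy $\dot b\ge\rho_i-c$ whenever $b<B_i$. If $b$ is at least the level of a battery with drain $c$ at some time, then it remains so.
\end{enumerate}
\end{lemma}

\section{The Equivalent Battery}\label{sec:main}

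Our central result is that the $n$ private batteries act as one battery of capacity $H$.

\begin{theorem}\label{thm:equiv}
Under Assumption~\ref{as}, for every $\epsilon\in(0,1)$ there are $\gamma,\kappa>0$, depending only on $K$ and $\epsilon$, with the following property. If $|g_i|\le\gamma$ for all $i$, then for every $n$, every configuration and every admissible mechanism,
\[
\Pool\big((1+\epsilon)H\big)-\kappa^{-1}e^{-\kappa n}\ \le\ \LLR\ \le\ \Pool\big((1-\epsilon)H\big)+\kappa^{-1}e^{-\kappa n}.
\]
The lower bound also holds for every mechanism, even a clairvoyant one, that obeys \textup{(M1)} and spills only from full batteries.
\end{theorem}

Near critical load, the exponential error is negligible and the result can be made explicit. Let
\[
F(C)=\frac{\mu}{\exp(2\mu C/\sigma^2)-1},\qquad\text{with } F(C)=\frac{\sigma^2}{2C}\text{ if }\mu=0 .
\]

\begin{theorem}\label{thm:formula}
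Suppose that Assumption~\ref{as} holds and $g=0$. For every $\epsilon\in(0,1)$ there are $\eta>0$ and $n_0$, depending only on $K$ and $\epsilon$, such that the following holds. If $n\ge n_0$ and $|\mu|\le\eta n$, then for every configuration and every admissible mechanism,
\begin{gather}
(1-\epsilon)F\big((1+\epsilon)H\big)\le\LLR\le(1+\epsilon)F\big((1-\epsilon)H\big),\label{eq:total}\\
\sum_i\left|\frac{\LLR_i}{\LLR}-\frac{\lambda_i(c_i)}{\Lambda}\right|\le\epsilon,\qquad\qquad \max_i\LLR_i\le\frac Mn\,\LLR.\label{eq:shares}
\end{gather}
\end{theorem}

If $\mu$ stays bounded as $n\to\infty$, then \eqref{eq:total} gives $\LLR\sim F(H)$, and the case $\mu=0$ gives \eqref{eq:intro}. In this regime every agent loses load at rate $O(1/n)$, against at least $1/M$ on its own. So for large $n$, \emph{every} configuration is mutually beneficial. If $\mu\to\infty$ with $\mu=o(n)$, we obtain $\log\LLR\sim-2\mu H/\sigma^2$.

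The reason for these results is as follows. No battery can fall below its drained counterpart, so $U$ cannot much exceed $H$. The difficulty is to show that load is not lost earlier, while a large reserve is locked in batteries whose owners will not release it. We show that such a reserve always reaches the others indirectly. An agent holding extra energy has a positive chance of being self-sufficient a fixed time later, at a moment when its drained battery is in deficit. These chances are independent, however the reserve was distributed. Offers and deficits of the drained batteries nearly cancel, so the avoided deficits leave enough to serve everybody.

We formalize this with three lemmas. The first compares any system with a single battery.

\begin{lemma}\label{lem:sandwich}
Let $U\ge0$ be bounded and satisfy \eqref{eq:U} with $L,O\ge0$, and let $C>0$. Then
\begin{equation}\label{eq:low}
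\Pool(C)\le\av L+\av{|R|\ind{U>C}}.
\end{equation}
If $O>0$ only when $U=0$, then also
\begin{equation}\label{eq:up}
\av L\le\Pool(C)+\av{L\ind{U<C}}.
\end{equation}
\end{lemma}

In particular, no policy has a total loss of load rate below $\Pool(B)$.

\begin{proof}
Let $W\in[0,C]$ be the headroom of the single battery, so that $\dot W=-R-L^*+O^*$, where $L^*=\ind{W=C}[R]_-$ and $O^*=\ind{W=0}[R]_+$. Put $\Phi=[W-U]_+$. We claim that
\[
L^*\ind{U\le C}+\dot\Phi\le L,\qquad\qquad O+\dot\Phi\le O^*+L\ind{U<C},
\]
the second under the additional hypothesis.

If $W>U$, then $O^*=0$, $U<C$ and $\dot\Phi=L-L^*-O$, which gives both claims. If $W=U$, then $\dot\Phi=0=L-L^*+O^*-O$. Here $L^*>0$ forces $O^*=0$, and $O>0$ forces $U=0<C$, so again both hold. If $W<U$, then $\dot\Phi=0$, $L^*>0$ forces $U>C$, and the additional hypothesis gives $O=0$.

Now take averages, and use $\av L-\av O=-\av R=\av{L^*}-\av{O^*}$.
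\end{proof}

The second lemma says that extra energy has a positive chance of averting a deficit exactly $T=K^2+1$ time units later. The third evaluates the single battery. Both are proved in the appendix.

\begin{lemma}\label{lem:release}
For every $\epsilon\in(0,1)$ there are $p,\gamma_0\in(0,1)$, depending only on $K$ and $\epsilon$, with the following property. Let $\beta$ and $\beta'$ be drained batteries of Agent~$i$ with the same drain $c\in[0,\bar\rho_i+\gamma_0]$, started from given levels with $\beta'(0)-\beta(0)\ge\epsilon$. From any state $X_i(0)$, with probability at least $p$,
\[
\beta(T)=0<\beta'(T)\qquad\text{and}\qquad\rho_i(X_i(T))\le-1/K .
\]
\end{lemma}

\begin{lemma}\label{lem:pool}
Let $g=0$. For every $\epsilon\in(0,1)$ there are $\eta>0$ and $n_0$, depending only on $K$ and $\epsilon$, such that if $n\ge n_0$, $|\mu|\le\eta n$ and $\epsilon n\le C\le n/\epsilon$, then
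\[
(1-\epsilon)F\big((1+\epsilon)C\big)\le\Pool(C)\le(1+\epsilon)F\big((1-\epsilon)C\big).
\]
\end{lemma}

We call a quantity \emph{negligible} if it is at most $\kappa^{-1}e^{-\kappa n}$, where $\kappa>0$ depends only on $K$ and the tolerances chosen in the proof. An event is \emph{rare} if its probability is negligible. By Hoeffding's inequality, it is rare for a sum of at most $n$ independent variables, each bounded by $M$, to deviate from its mean by a fixed multiple of~$n$.

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
Since $H\ge n/M$ and $\Pool$ is nonincreasing, it suffices to prove the bounds with capacities $H\pm\epsilon n$, for all small $\epsilon$. Take $p$ and $\gamma_0$ from Lemma~\ref{lem:release}, applied with $\epsilon/4$. Choose $\delta>0$ such that
\begin{equation}\label{eq:delta}
(8T+2K+3)\,\delta\le\frac\epsilon2,\qquad 4\delta<\frac{p\epsilon}{8K^2}.
\end{equation}
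By Lemma~\ref{lem:basic}(ii), we can choose $0<\gamma\le\min(\gamma_0,\delta)$ such that $h_i(c_i+\gamma)-h_i(c_i)\le\delta/2$ for all~$i$.

Let $\beta_i$ be the stationary drained battery with drain $c_i+\gamma$, and set
\[
\hat H=\sum_i(B_i-\beta_i),\qquad Y=\sum_iy_i(\beta_i,\rho_i,c_i+\gamma).
\]
Whenever $b_i<B_i$, we have $\dot b_i\ge r_i-c_i\ge\rho_i-c_i-\gamma$. So $b_i\ge\beta_i$ at all times, by Lemma~\ref{lem:basic}(iii). Call a time \emph{typical} if
\[
|Y-\mu|\le\delta n,\qquad\Big|\sum_i\rho_i-\mu\Big|\le\delta n,\qquad|\hat H-H|\le\delta n .
\]
For each fixed time, being atypical is rare.

\emph{Lower bound.} At typical times, $U\le\hat H\le H+\epsilon n$. Since $|R|\le(K+1)n$, the bound follows from \eqref{eq:low}. This argument used only (M1) and the absence of spills from batteries that are not full.

\emph{Upper bound.} The properties of $y_i$ give
\begin{equation}\label{eq:AD}
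A-D\ \ge\ \sum_iy_i(b_i,\rho_i,c_i+\gamma)-\gamma n\ \ge\ Y-\gamma n .
\end{equation}
If $\mu>2\delta n$, then $L=0$ at typical times, and $\LLR$ is negligible. If $\mu<-2\delta n$, then at typical times $R<0$ and hence $O=0$. In that case $\LLR=\av O-\av R$ exceeds $-\av R$ by a negligible amount, and $-\av R\le\Pool(C)$ for every $C$.

It remains to treat $|\mu|\le2\delta n$. By \eqref{eq:up}, it is enough to show that for each $t\ge T$, the event
\begin{equation}\label{eq:bad}
\{L(t)>0,\ U(t)<H-\epsilon n\}
\end{equation}
is rare, uniformly in $t$.

At typical times, $R\le4\delta n$ and $Y-\gamma n\ge-4\delta n$, so $L\le4\delta n$ by \eqref{eq:AD}. At all times, $R+L\le2(K+1)n$. Outside a rare event, $t$ and $t-T$ are typical and, by Markov's inequality, the atypical times in $[t-T,t]$ have measure at most $\delta$. Then \eqref{eq:U} gives
\[
U(t-T)\le U(t)+(8T+2K+2)\,\delta n .
\]
If also $U(t)<H-\epsilon n$, it follows from \eqref{eq:delta} that
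\begin{equation}\label{eq:reserve}
\sum_i\big(b_i(t-T)-\beta_i(t-T)\big)=\hat H(t-T)-U(t-T)\ge\frac{\epsilon n}2 .
\end{equation}

Condition on $\mathcal F_{t-T}$, and suppose only that the inequality in \eqref{eq:reserve} holds. This is an $\mathcal F_{t-T}$-measurable event. Each term of the sum is at most $K$, so at least $\epsilon n/(4K)$ terms are at least $\epsilon/4$. For each such agent, start a battery $\beta_i'$ with drain $c_i+\gamma$ from the level $b_i(t-T)$. By Lemma~\ref{lem:basic}(iii), $b_i(t)\ge\beta_i'(t)$, whatever the mechanism does in the meantime.

The pair $(\beta_i,\beta_i')$ is driven by $X_i$ alone. The events of Lemma~\ref{lem:release} are therefore conditionally independent across these agents. Outside a rare event, at least $p\epsilon n/(8K)$ of them occur. For each one that does, at time $t$ we have $b_i>0=\beta_i$ and $\rho_i\le-1/K$, so
\[
y_i(b_i,\rho_i,c_i+\gamma)\ \ge\ 0\ \ge\ y_i(\beta_i,\rho_i,c_i+\gamma)+1/K .
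\]
This improves \eqref{eq:AD} to $A-D\ge Y-\gamma n+p\epsilon n/(8K^2)$. When $t$ is typical, the right side is positive by \eqref{eq:delta}, and so $L(t)=0$. Hence \eqref{eq:bad} is contained in the union of two rare events.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
Since $z/(e^z-1)\ge e^{-|z|}$, we have $F(C)\ge M^{-1}e^{-M\eta n}$ for $C\le2H$. The exponents $\kappa$ in this proof do not depend on $\eta$. So if $\eta$ is chosen last and is small enough, every negligible quantity below is $o(F(2H)/n)$. Now \eqref{eq:total} follows from Theorem~\ref{thm:equiv} and Lemma~\ref{lem:pool}, applied with a smaller $\epsilon$.

For \eqref{eq:shares}, fix a small $\delta>0$ and require $\eta\le\delta$. Define $\beta_i$ and $Y$ as above, with $\gamma=0$. Let $\hat d_i$ and $\hat a_i$ be the deficit and the offer evaluated at the level $\beta_i$. Since $b_i\ge\beta_i$, we have $\hat d_i\ge d_i$ and $\hat a_i\le a_i$. Outside a rare event, $L>0$ therefore implies
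\begin{equation}\label{eq:close}
L+\sum_i|\hat d_i-d_i|=\sum_i\hat d_i-A\le-Y\le2\delta n .
\end{equation}
Fix a set $S$ of agents, and let $\Lambda_S=\sum_{i\in S}\lambda_i(c_i)$. As $\E\hat d_i=\lambda_i(c_i)$, outside a rare event $L>0$ implies
\[
\sum_{i\in S}d_i\le\Lambda_S+\delta n,\qquad D\ge\Lambda-3\delta n .
\]
By (M2), and since $\Lambda\ge n/M$, up to a negligible error we obtain
\[
\sum_{i\in S}\LLR_i\le\big(\Lambda_S/\Lambda+M\delta\big)\LLR .
\]
Take $S=\{i:\LLR_i/\LLR>\lambda_i(c_i)/\Lambda\}$, which is not random. The sum in \eqref{eq:shares} is twice its restriction to $S$, which proves the first bound. The second follows in the same way from $d_i\le K$ and $D\ge\Lambda-3\delta n$.
\end{proof}

\section{Selfish and Pareto-optimal sharing}\label{sec:pareto}

We now consider which configurations the agents would choose. In Sections~\ref{sec:nash} and~\ref{sec:frontier}, $g=0$ and all agents are balanced. Theorem~\ref{thm:formula} and Lemma~\ref{lem:pool} then give, as $n\to\infty$ with $K$ fixed and uniformly in $c$,
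\begin{equation}\label{eq:balanced}
\LLR(c)\sim\frac{\sigma^2}{2H(c)},\qquad\Pool(B)\sim\frac{\sigma^2}{2B}.
\end{equation}
We need the following single-battery estimates, proved in the appendix.

\begin{lemma}\label{lem:large}
There is a constant $M_0$, depending only on $K_0$ and not on the battery sizes, such that for every balanced agent and every $c\in[0,\bar\rho_i]$,
\[
\Big|h_i(0)-\frac{B_i}2\Big|\le M_0,\qquad c\,\big(B_i-h_i(c)\big)\le M_0,\qquad\lambda_i(0)\le\frac{M_0}{B_i},\qquad\lambda_i(\bar\rho_i)\ge\frac1{M_0}.
\]
\end{lemma}

\subsection{Price of anarchy}\label{sec:nash}

Let each agent choose its cap to minimize its own loss of load rate under the broadcast rule. These rates exist, since the system regenerates once all chains have stayed long enough at peak surplus. The \emph{price of anarchy} is the supremum of $\LLR(c)/\Pool(B)$ over Nash equilibria~$c$.

\begin{theorem}\label{thm:poa}
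Suppose that Assumption~\ref{as} holds, $g=0$, and all agents are balanced.
\begin{enumerate}
\item[(i)] For every $n$, the configuration $c=0$ is a Nash equilibrium.
\item[(ii)] As $n\to\infty$ with $K$ fixed, $\LLR(0)$ stays bounded, and the price of anarchy is $B/H(0)+o(1)$.
\item[(iii)] If each process $r_i$ has the same law as $-r_i$, then $B/H(0)=2$. In general,
\[
\left|\frac{H(0)}B-\frac12\right|\le\frac{M_0}{\min_iB_i}.
\]
\end{enumerate}
\end{theorem}

Thus, for symmetric agents, and approximately for any balanced agents with large batteries, binding agreements can halve the equilibrium loss of a large population and can do no more.

\begin{proof}
(i) Drive two systems by the same input, one with $c=0$ and one in which Agent~1 alone has a positive cap. Mark the second by tildes. With $I=\{i:\tilde b_i>b_i\}$,
\[
\frac d{dt}\sum_i[\tilde b_i-b_i]_+=\sum_{i\in I}(u_i-\tilde u_i).
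\]
If $\tilde s\ge\min(0,s)$, each term is nonpositive by the monotonicity of $y_i$. Otherwise $\tilde u_i\le u_i$ for all $i\notin I$. In that case also $s>-\infty$ and $\tilde s<\infty$, so $O=\tilde L=0$, and the sum is at most $\sum_i(u_i-\tilde u_i)=-L-\tilde O\le0$. Hence $\tilde b_i\le b_i$ for all $i$ at all times.

Whenever $d_1>0$, it follows that $\tilde d_1=d_1$, $\tilde a_1=a_1=0$, $\tilde D\ge D$ and $\tilde A\le A$. Since $\ell_1=d_1[1-A/D]_+$, we get $\tilde\ell_1\ge\ell_1$.

(ii) This follows from (i), \eqref{eq:balanced} and Lemma~\ref{lem:basic}, which gives $H(c)\ge H(0)\ge n/M$.

(iii) With zero drain, $B_i-\beta_i$ is the stationary standalone battery driven by $-r_i$. Symmetry therefore gives $h_i(0)=B_i/2$. The general bound follows from Lemma~\ref{lem:large}.
\end{proof}

\subsection{Pareto frontier}\label{sec:frontier}

Every policy satisfies $\sum_i\LLR_i\ge\Pool(B)$. The next theorem shows that, among reliability vectors with comparable entries, this is asymptotically the only constraint.

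\begin{theorem}\label{thm:pareto}
Suppose that Assumption~\ref{as} holds, $g=0$, and all agents are balanced. Let $\epsilon\in(0,1)$ and $\omega\ge1$, and let $w$ be a probability vector with $\max_iw_i\le\omega\min_iw_i$. For $n\ge n_0(K,\omega,\epsilon)$, the bound
\[
\sum_i\big|\LLR_i-w_i\Pool(B)\big|\le\epsilon\,\Pool(B)
\]
can be attained:
\begin{enumerate}
\item[(i)] with maximal caps, by replacing the proportional division in \textup{(M2)} by a weighted one;
\item[(ii)] by the choice of caps alone, under any admissible mechanism, if $\min_iB_i\ge8M_0^2\omega/\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Maximal caps give $H=B$, so $\LLR\sim\Pool(B)$. Take weights $v_i$ proportional to $w_i/\lambda_i(\bar\rho_i)$, with $\max_iv_i=1$. Then $\min_iv_i\ge1/(M\omega)$. Set $\ell_i=Lv_id_i/\sum_jv_jd_j$ when $0<L\le\sum_jv_jd_j$, and use (M2) otherwise. This keeps $\ell_i\le d_i$, and only redirects imports among agents in deficit, so no battery level changes.

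Take $\delta$ small in \eqref{eq:close}. Outside a rare event, $L>0$ implies that $L\le2\delta n$ and that $\sum_jv_jd_j$ is within $3\delta n$ of $\sum_jv_j\lambda_j(\bar\rho_j)\ge n/(M\omega)$. The weighted division is then the one in use. The proof of \eqref{eq:shares} now applies with $v_id_i$ in place of $d_i$, and gives the shares $w_i$.

(ii) Let $\lambda_i^*=w_i/(M_0\max_jw_j)$, which lies in $[1/(M_0\omega),1/M_0]$. By Lemma~\ref{lem:large}, $\lambda_i(0)\le1/(2M_0\omega)$ and $\lambda_i(\bar\rho_i)\ge\lambda_i^*$. As $\lambda_i$ is $1$-Lipschitz, there is a cap $c_i\ge1/(2M_0\omega)$ with $\lambda_i(c_i)=\lambda_i^*$. Then $\lambda_i(c_i)/\Lambda=w_i$, and
\[
B_i-h_i(c_i)\le2M_0^2\omega\le\epsilon B_i/4 .
\]
So $1\le B/H\le1+\epsilon/3$, and the claim follows from \eqref{eq:shares} and \eqref{eq:balanced}.
\end{proof}

The formula also bears on the question, raised in \cite{DN20}, of who should share with whom. With caps fixed, \eqref{eq:intro} assigns to a member $i$ of a coalition $S$ the loss $\lambda_i(c_i)\pi(S)$, where $\pi(S)=\sigma_S^2/(2H_S\Lambda_S)$ and subscripts denote sums over $S$. In the approximating game with these payoffs, all agents rank coalitions by the same index. As observed by Farrell and Scotchmer \cite{FS}, such a game has a stable partition, obtained by repeatedly removing a coalition that minimizes $\pi$ among the remaining agents.

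\subsection{Common weather}\label{sec:weather}

Theorem~\ref{thm:equiv} allows correlated disturbances only if they are small. We now drop Assumption~\ref{as} and allow a common component of any size. Let
\[
r_i(t)=B_i\big(g(t)+\xi_i(t)\big),\qquad|g|+|\xi_i|\le\bar r ,
\]
where all processes are piecewise constant, with finitely many jumps in bounded intervals. We call the local fluctuations \emph{sign-symmetric} if the joint law of $(g,\xi_1,\dots,\xi_n)$ is unchanged when any one process $\xi_i$ is replaced by $-\xi_i$.

\begin{theorem}\label{thm:weather}
In this model, with sign-symmetric local fluctuations, the emptiest-first rule with zero caps satisfies, for every $n$,
\[
\LLR\le\Pool(B/2)+\frac{\bar r}2\Big(\sum_iB_i^2\Big)^{1/2}.
\]
For every $\alpha>1/2$, the statement is false with $\Pool(\alpha B)$ in place of $\Pool(B/2)$.
\end{theorem}

For batteries of bounded size the error is of order $\sqrt n$, whereas common weather can cause losses of order $n$. Up to this error, generators that never lend, but have doubled batteries, do as well as generators that pool completely.

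\begin{proof}
We build a reference population whose states of charge are spread symmetrically about their mean. Let $z\in[0,1/2]$ be the headroom of a battery of capacity $1/2$ driven by $g$, so that $\dot z=-g-\ell^g+o^g$ and $z(0)=0$. Let $\zeta_i$ be the integral of $\xi_i$, reflected in the moving interval $[-z,z]$. That is, $\dot\zeta_i=\xi_i-k_i$, where $k_i>0$ only if $\zeta_i=z$, and $k_i<0$ only if $\zeta_i=-z$.

We have $|k_i|\le\bar r$. Also, $k_i$ is determined by $(g,\xi_i)$ and changes sign with $\xi_i$. So the $k_i$ are centred and uncorrelated, and $G=\sum_iB_ik_i$ satisfies
\begin{equation}\label{eq:G}
\E[G]_+=\tfrac12\E|G|\le\tfrac12\bar r\Big(\sum_iB_i^2\Big)^{1/2}.
\end{equation}

Compare $q_i=b_i/B_i$ with $q_i'=1-z+\zeta_i\in[1-2z,1]$. We have
\[
\Delta_i:=B_i(\dot q_i-\dot q_i')=-u_i+B_i(k_i-\ell^g+o^g).
\]
Under the rule, $u_i>0$ only if $q_i=1$, and $u_i<0$ only if $q_i$ equals $q_{\min}=\min_jq_j$. We claim that $\Phi=\sum_iB_i[q_i-q_i']_+$ satisfies
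\begin{equation}\label{eq:Phi}
\dot\Phi+O\le Bo^g+[G]_+ .
\end{equation}

Suppose first that $q_{\min}\le1-2z$ and $O=0$. If $q_i>q_i'$, then $q_i>q_{\min}$ and $q_i'<1$, so $u_i\ge0$ and $k_i\le0$. Hence $\Delta_i\le B_io^g$, and \eqref{eq:Phi} follows.

Otherwise, $q_{\min}>1-2z$ or $q_{\min}=1$. In both cases $L=0$ and $q_{\min}\ge1-2z$. If $q_i<q_i'$, then $q_i<1$ and $q_i'>1-2z$, so $u_i\le0$ and $k_i\ge0$. Hence $\Delta_i\ge-B_i\ell^g$. Since $\Delta_i=0$ almost everywhere on $\{q_i=q_i'\}$,
\[
\dot\Phi=\sum_i\Delta_i-\sum_{i:\,q_i<q_i'}\Delta_i\le\big(-O+G+Bo^g-B\ell^g\big)+B\ell^g,
\]
which again gives \eqref{eq:Phi}.

Averaging \eqref{eq:Phi} and using $\E\xi_i=0$, we get
\[
\LLR=\av O-B\av g\le B\av{\ell^g}+\av{[G]_+}.
\]
Now consider two batteries of capacity $B/2$, driven by $Bg\pm\sum_iB_i\xi_i$. Each has loss of load rate $\Pool(B/2)$. The mean of their trajectories is feasible for the input $Bg$, so \eqref{eq:low} gives $B\av{\ell^g}\le\Pool(B/2)$. With \eqref{eq:G}, this proves the bound.

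For sharpness, we may assume $\alpha\le1$. Let $B_i=1$, and let the $\xi_i$ be independent stationary chains that switch between $\pm1$ at unit rate. Then Assumption~\ref{as} holds and $H(0)=n/2$. Choose $\epsilon$ with $(1+\epsilon)/2<\alpha$, and take $\gamma$ from Theorem~\ref{thm:equiv}. Let $g$ alternate between $\gamma$ and $-\gamma$, in phases of length $1/\gamma$.

A battery of capacity $C\le n$ driven by $ng$ loses load at rate $\gamma(n-C)/2$. By \eqref{eq:low}, adding $\sum_i\xi_i$ to the input changes this by at most $\E|\sum_i\xi_i|\le\sqrt n$, since a change of input can be absorbed into $L$ and $O$. Theorem~\ref{thm:equiv} therefore gives
\[
\LLR-\Pool(\alpha n)\ge\frac{\gamma n}2\Big(\alpha-\frac{1+\epsilon}2\Big)-2\sqrt n-o(1),
\]
which exceeds $\bar r\sqrt n/2$ for large $n$.
\end{proof}

\section{Case study}\label{sec:case}

We illustrate the results on a toy example in which everything is explicit. Each agent's net generation switches between $+1$ and $-1$ at unit rate, so $\mu_i=0$ and $\sigma_i^2=1$. For $0<c<1$, put $\tau=2c/(1-c^2)$. The drained battery has a density proportional to $e^{-\tau x}$ on $(0,B_i)$, and an atom at each end. The balance equations give
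\[
\lambda_i(c)=\frac{c}{1+c-(1-c)e^{-\tau B_i}},\qquad
h_i(c)=B_i-\frac{\lambda_i(c)}c\left(\frac{1-e^{-\tau B_i}}\tau-(1-c)B_ie^{-\tau B_i}\right).
\]
Table~\ref{tab} evaluates these for $B_i=10$ and a common cap.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Common cap $c$ & 0 & 0.1 & 0.25 & 0.5 & 1\\
\hline
$h_i(c)$ & 5.00 & 6.84 & 8.53 & 9.50 & 10.00\\
$\lambda_i(c)$ & 0.045 & 0.102 & 0.201 & 0.333 & 0.500\\
$\lim_{n\to\infty}\LLR=1/(2h_i(c))$ & 0.100 & 0.073 & 0.059 & 0.053 & 0.050\\
\hline
\end{tabular}
\caption{Limiting total loss of load rate for $B_i=10$. The standalone total is $n/22$.}
\label{tab}
\end{table}

Overflow sharing alone takes the total loss from $n/22$ to a limit of $0.1$. A cap of a quarter of the peak surplus then closes over $80\%$ of the remaining gap to complete pooling. The table also shows why lending needs an agreement. If a small positive fraction of the agents raise their caps from $0$ to $0.25$, their share of the loss grows about fourfold, while $H$ hardly changes.

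\section{Concluding remarks}\label{sec:conc}

For many independent Markov agents, capped sharing is described by two single-battery quantities per agent. The headroom $h_i$ measures what the agent adds to the pool, and $\lambda_i$ determines its share of the loss near critical load.

Several questions remain. Our constants are not optimized, so the theorems do not say how large $n$ must be for \eqref{eq:intro} to be accurate in practice. When $\mu/n$ is a fixed positive number, the proof of Theorem~\ref{thm:equiv} shows that the loss is exponentially small in $n$, but we identify the exponent only as this margin tends to zero. Finally, line limits and conversion losses would make the location of stored energy matter. It would be interesting to know how much transmission capacity is needed for the headroom formula to persist.

\appendix
\section{Appendix}

Let $\psi_i$ solve the Poisson equation $Q_i\psi_i=\mu_i-\rho_i$ with $\E\psi_i(X_i)=0$, and put
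\[
\Gamma_i(x)=\sum_{x'\ne x}Q_i(x,x')\big(\psi_i(x')-\psi_i(x)\big)^2 .
\]
Then $\psi_i(X_i(t))+\int_0^t(\rho_i-\mu_i)\,ds$ is a martingale with variance rate $\Gamma_i(X_i)$, so $\sigma_i^2=\E\Gamma_i(X_i)$. This is positive because $\rho_i$ is not constant. The pairs $(Q_i,\rho_i)$ allowed by Assumption~\ref{as} form a compact set. Hence $\psi_i$ and $\Gamma_i$ are bounded, and $\sigma_i^2$ and the stationary probabilities are bounded away from zero, in terms of $K_0$ alone.

We drop the index $i$ when only one agent is involved. Let $x^+$ and $x^-$ be states of peak surplus and peak deficit.

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
For (iii), note that $b<\beta$ implies $b<B_i$ and $\beta>0$, and hence $\dot\beta\le\rho-c\le\dot b$. So $[\beta-b]_+$ is nonincreasing.

From any state, with probability at least $1/M$, the chain reaches $x^-$ within one time unit and stays there until time $K^2+1$. Every drained battery is then empty, and $\rho\le-1/K$. This gives the lower bounds on $h$ and $\lambda$ in (i). The upper bounds are immediate, and $\sigma_i^2$ was treated above.

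For (ii), let $\beta$ and $\beta'$ be the stationary batteries with drains $c\le c'$. By (iii), $\beta'\le\beta$. From the definition of $y$,
\[
\dot\beta-\dot\beta'=y(\beta',\rho,c')-y(\beta,\rho,c)\le(c'-c)-\ind{\beta'=0<\beta}[\rho]_- .
\]
The left side has mean zero, which gives the bound for $\lambda$. The same inequality shows that $\beta-\beta'$ is at most $c'-c$ times the time since both batteries were last empty. By the previous paragraph, that time has mean at most $M$. This gives the bound for $h$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:release}]
Take $\gamma_0=\epsilon/(40T)$. Let $v=\rho-c$, so that $|v|\le2K+1$, $v(x^+)\ge-\gamma_0$ and $v(x^-)\le-1/K$. Put
\[
m_0=\frac{\beta(0)+\beta'(0)}2\in\Big[\frac\epsilon2,\,B_i-\frac\epsilon2\Big],\qquad m(t)=m_0+\int_0^tv(X(s))\,ds .
\]
We describe a schedule of states that holds $m$ near $m_0$, and then lowers it to about $\epsilon/4$.

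The last piece of the schedule is a stay in $x^-$ that ends at time $T$ and has length
\[
\tau=\frac{m_0-\epsilon/4}{|v(x^-)|}\in\Big[\frac{\epsilon}{8K+4},\,K^2\Big].
\]
On $[0,T-\tau]$, the schedule stays in $x^+$ if $v(x^+)\le0$. Otherwise, it divides this interval into $\lceil40(2K+1)T/\epsilon\rceil$ equal cycles, each split between $x^+$ and $x^-$ so that its net displacement is zero. In both cases the scheduled path stays within $\epsilon/40$ of $m_0$ on $[0,T-\tau]$. The number of pieces is at most some $J=J(K,\epsilon)$.

Let $\delta=\epsilon/(40(2K+1)J)$, which is less than $\tau$. Consider the event that, on every piece longer than $\delta$, the chain is in the scheduled state from $\delta$ after the start of the piece until its end. Any state can be reached in fewer than $K$ transitions, each of rate at least $1/K$, and total exit rates are at most $K^2$. By the Markov property, this event has probability at least some $p(K,\epsilon)>0$.

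On this event, the chain departs from the schedule for a total time of at most $J\delta$, so $m$ stays within $\epsilon/40$ of the scheduled path. Thus $|m-m_0|\le\epsilon/10$ on $[0,T-\tau+\delta]$. After that, $X=x^-$, and $m$ decreases to a value within $\epsilon/10$ of $\epsilon/4$. Consequently,
\[
0<m(t)<B_i\ \text{ on }[0,T],\qquad m(T)=\min_{[0,T]}m<\epsilon/2 .
\]
Since $m$ meets neither boundary, it is itself a drained battery trajectory. So $\beta\le m\le\beta'$, and $\beta'(T)>0$. Moreover, $\beta$ never reaches $B_i$, so it is the reflection at zero of the path $m-(m_0-\beta(0))$. That path attains its minimum over $[0,T]$ at time $T$, and the minimum is negative because $m_0-\beta(0)\ge\epsilon/2$. Hence $\beta(T)=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pool}]
Use $W$, $L^*$ and $O^*$ as in the proof of Lemma~\ref{lem:sandwich}. Let $\delta=\epsilon/4$, $\Psi=\sum_i\psi_i(X_i)$ and $\Gamma=\sum_i\Gamma_i(X_i)$. For either choice of sign, set
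\[
s^2=(1\pm\delta)\sigma^2,\qquad\theta=2\mu/s^2,\qquad V=W-\Psi\mp\delta C .
\]
Note that $|\theta|\le M\eta$. Let $\phi$ satisfy $\phi'(v)=\int_0^ve^{\theta x}dx$, so that $\mu\phi'(v)=\frac{s^2}2(e^{\theta v}-1)$.

By the Poisson equation, the drift of $\phi(V)$ is $(-\mu-L^*+O^*)\phi'(V)+J$, where $J$ collects the second-order terms of the jumps. The jumps of $V$ are bounded by $M$, so by Taylor's theorem $J$ is within a factor $e^{M|\theta|}$ of $\frac12\Gamma e^{\theta V}$. Since $V$ is bounded, the drift averages to zero. Therefore
\begin{equation}\label{eq:dynkin}
\av{(L^*-O^*)\phi'(V)}=\frac{s^2}2+\Big\langle J-\frac{s^2}2e^{\theta V}\Big\rangle .
\end{equation}

Outside a rare event, $|\Psi|\le\delta C$ and $|\Gamma-\sigma^2|\le\delta\sigma^2/2$. The exponent of this rare event does not depend on $\eta$. All integrands, including $L^*\phi'((1\mp2\delta)C)$, are bounded by $M'n^2e^{M'\eta n}$, with $M'=M'(K,\epsilon)$. So for small $\eta$ and large $n$, the rare event contributes at most $1$ to each estimate below.

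Take the upper sign. Outside the rare event, and for small $\eta$, we have $J\le\frac{s^2}2e^{\theta V}$. Also, $O^*>0$ implies $V\le0$, and $L^*>0$ implies $V\ge(1-2\delta)C$. Since $\phi'$ is increasing and $\phi'(0)=0$, \eqref{eq:dynkin} gives
\[
\Pool(C)\,\phi'\big((1-2\delta)C\big)\le s^2/2+1 .
\]
With the lower sign, we have instead $J\ge\frac{s^2}2e^{\theta V}$ and $0\le V\le(1+2\delta)C$, so
\[
\Pool(C)\,\phi'\big((1+2\delta)C\big)\ge s^2/2-1 .
\]
Finally, $s^2/(2\phi'(v))=F(v/(1\pm\delta))$ and $s^2\ge n/M$. The claim follows because $F$ is decreasing, $(1-2\delta)/(1+\delta)\ge1-\epsilon$, and $(1+2\delta)/(1-\delta)\le1+\epsilon$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:large}]
In this proof, the constants implied by $O(\cdot)$ depend only on $K_0$. The last bound holds because $\lambda(\bar\rho)=\E[\rho]_-$.

Let $\beta$ be the stationary battery with drain $c$, and write $y=y(\beta,\rho,c)$, so that $|y|\le K_0$. The process $S=\beta+\psi(X)$ has drift $-y$, jumps of size $O(1)$, and variance rate $\Gamma(X)$. Stationarity of $S^2$ gives $2\E[Sy]=\sigma_i^2$, and hence $\E[\beta y]=O(1)$. Since $y\ge c$ when $\beta>0$, we get $c\,\E\beta=O(1)$. This is the second bound.

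Now let $c=0$. Then $y>0$ only when $\beta=B_i$, and $y<0$ only when $\beta=0$. As $\E y=0$, we have $\E[y]_+=\E[y]_-=\lambda(0)$. So $B_i\lambda(0)=\E[\beta y]=O(1)$, which is the third bound.

For the first bound, put $\bar S=S-B_i/2$. Stationarity of $\bar S^3$ gives
\[
\E[\bar S\,\Gamma(X)]=\E[\bar S^2y]+O(1).
\]
When $y\ne0$, we have $\bar S^2=B_i^2/4+O(B_i+1)$. Since $\E y=0$ and $\E|y|=2\lambda(0)$, the right side is $O(1)$. Thus $\E[(\beta-B_i/2)\Gamma(X)]=O(1)$.

Let $\chi$ solve $Q\chi=\Gamma-\sigma_i^2$, with $\chi=O(1)$. Stationarity of $(\beta-B_i/2)\chi(X)$ gives
\[
\E\big[(\beta-B_i/2)(\Gamma(X)-\sigma_i^2)\big]=-\E[\dot\beta\,\chi(X)]=O(1).
\]
Subtracting, $\sigma_i^2(\E\beta-B_i/2)=O(1)$, which completes the proof.
\end{proof}

\end{document}
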